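\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LY}{\mathcal{L}(\mathcal{Y})}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Function-valued Reproducing Kernel Hilbert Spaces\\ without Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the theorem on which Kadri et al.\ (2016) base their approach to functional response data: an operator-valued kernel reproduces a Hilbert space of functions exactly when it is nonnegative. We give a one-page proof that starts from the definitions and quotes no theorem. The squared norm is written down at the outset as a supremum. One change of variables in this supremum gives the inner product, a second gives the reproducing property, and the space is complete as it stands. The proof needs no quotient, completion, density argument, Riesz representation or inverse Gram matrix. It applies to any input set and any real Hilbert space of outputs.
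\end{abstract}

\section{Introduction}

We are interested in supervised learning when each label is a function. The labels then lie in a Hilbert space $\Y$, typically $L^2(\Omega)$, and the object to be learned is a map from an input space $\X$ to $\Y$. A kernel method starts from a kernel $K$ whose values are operators on $\Y$, and looks for this map in the reproducing kernel Hilbert space (RKHS) of $K$. One must therefore know that such a space exists.

This is the content of Theorem~2 of \citet{Kadri}, the central result of their framework: a Mercer operator-valued kernel has an RKHS if and only if it is nonnegative. The scalar case is the Moore--Aronszajn theorem \citep{Aronszajn}. Vector-valued versions go back to \citet{Schwartz} and \citet{Senkene}; see also \citet{Micchelli}, \citet{Carmeli06} and \citet[Theorem~6.12]{Paulsen}. The statement is still a starting point for work on operator learning \citep[Theorem~2.4]{Weihs}.

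The labor in the usual proofs comes from beginning with a space that is too small, the span of the functions $K(w,\cdot)u$. It has to be enlarged, and the enlargement has to be both a Hilbert space and a space of functions. We begin instead with all maps from $\X$ to $\Y$ and keep those on which an explicit functional is finite.

Section~\ref{sec:context} reviews earlier proofs and says what is gained here, and Section~\ref{sec:notation} sets up the notation. The proof is in Section~\ref{sec:rkhs}. Section~\ref{sec:learning} recovers the representer and stability theorems from it. Uniqueness and the continuity properties of Mercer kernels are treated in Appendix~\ref{app:mercer}.

\section{The Interplay of Kernels and Convex Duality}
\label{sec:context}

\citet{Kadri} follow Aronszajn. They put an inner product on the span of the kernel sections and adjoin the pointwise limits of its Cauchy sequences. Their Appendix~A then checks that the norm of a limit does not depend on the sequence, that the span is dense, that the enlarged space is complete, and that the reproducing property survives.

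The shortest proof we know in the literature uses an abstract completion. One gives the formal combinations of pairs $(w,u)$ the semidefinite form defined by $K$, divides by the null vectors, and completes. The resulting space $\mathcal{E}$ receives bounded maps $V_w:\Y\to\mathcal{E}$. One sends $h\in\mathcal{E}$ to the function $w\mapsto V_w^*h$, proves by density that this is injective, and transports the inner product. See \citet[Appendix~A.4]{Nazarov} for the scalar case, and \citet[Section~2]{Jorgensen} for the version in which $\mathcal{E}$ comes from a scalar kernel on $\X\times\Y$. This argument fits in a paragraph because it quotes two existence theorems: the completion of an inner product space, and the Riesz representation (or, in a variant, extension by continuity). The first of these contains the construction by Cauchy sequences that Kadri et al.\ write out.

The constructions closest to ours are the two given for scalar kernels by \citet{Alpay}. One realizes the RKHS as a dual space, which is shown to be a Hilbert space by means of a completion and the Riesz theorem (their Lemma~3.1). The other defines the norm as an increasing limit over finite subsets of $\X$ (their Theorem~4.2). It selects linearly independent kernel sections, inverts their Gram matrices, and checks that the associated projections are consistent. When $\Y$ is infinite dimensional, the block Gram operators need not have bounded inverses.

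Our ingredients have their own history. That an RKHS norm is dual to the quadratic form of its kernel is classical \citep{Schwartz}, and \citet{Waghmare} use this fact in the form of convex conjugacy. \citet[Section~3.1.2]{Megretski} records that the conjugate of a positive definite form is quadratic where it is finite. The device of defining a squared norm by a supremum, and passing a parallelogram or convexity identity through that supremum, comes from the theory of complementary spaces \citep{BrangesRovnyak,Branges}. Recovering an inner product from such an identity is the idea of \citet{Jordan}. Our completeness step is the standard one for a norm given by a supremum.

What we contribute is the use of these ideas as a direct existence proof:
\begin{itemize}
\item the conjugate of the kernel form serves as the definition of the space, so that degenerate kernels and infinite-dimensional outputs need no separate treatment;
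\item a single identity yields both the vector space and its inner product, and because it has arbitrary convex weights, the Jordan--von Neumann theorem is not needed;
\item a translation yields the reproducing property for all elements at once, without approximation.
\end{itemize}
Table~\ref{tab:compare} compares the ingredients of the proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Kadri et al. & Abstract completion & Here\\
\hline
auxiliary inner product space & yes & yes & no\\
new elements defined by Cauchy sequences & yes & quoted & no\\
independence of the chosen sequence & yes & quoted & no\\
density argument & yes & yes & no\\
Riesz theorem or extension by continuity & yes & quoted & no\\
abstract vectors identified with functions & no & yes & no\\
pointwise limit of a Cauchy sequence & yes & no & yes\\
convexity identity and polarization & no & no & yes\\
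\hline
\end{tabular}
\caption{What each existence proof uses.}
\label{tab:compare}
\end{table}

\section{Notation and Conventions}
\label{sec:notation}

Throughout, $\X$ is a nonempty set, $\Y$ is a real Hilbert space, and $\LY$ is the space of bounded operators on $\Y$. We write $\Y^\X$ for the vector space of all maps $\X\to\Y$, and $\D$ for the subspace of maps with finite support. The map $\delta_wu\in\D$ equals $u$ at $w$ and $0$ elsewhere; such maps span $\D$.

\begin{de}[Nonnegative kernel]
A kernel is a map $K:\X\times\X\to\LY$. It is nonnegative if $K(w,z)=K(z,w)^*$ for all $w,z$, and $\sum_{i,j}\langle K(w_i,w_j)u_i,u_j\rangle_\Y\ge0$ for every finite family of pairs $(w_i,u_i)\in\X\times\Y$.
\end{de}

\begin{de}[Reproducing kernel]
A Hilbert space $\F\subset\Y^\X$ has reproducing kernel $K$ if $K(w,\cdot)u\in\F$ and $\langle F,K(w,\cdot)u\rangle_\F=\langle F(w),u\rangle_\Y$ for all $w\in\X$, $u\in\Y$ and $F\in\F$.
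\end{de}

For $F\in\Y^\X$ and $a\in\D$ we use the finite sums
\[
[F,a]=\sum_w\langle F(w),a(w)\rangle_\Y\in\mathbb{R},
\qquad
Ka=\sum_wK(w,\cdot)a(w)\in\Y^\X .
\]
Since $[K(\delta_wu),\delta_zv]=\langle K(w,z)u,v\rangle_\Y$, linearity shows that $K$ is nonnegative exactly when
\begin{equation}\label{eq:pos}
[Ka,b]=[Kb,a]\quad\text{and}\quad[Ka,a]\ge0\qquad(a,b\in\D).
\end{equation}
Likewise, $\F$ has reproducing kernel $K$ exactly when
\begin{equation}\label{eq:rep}
Kb\in\F\quad\text{and}\quad\langle F,Kb\rangle_\F=[F,b]\qquad(F\in\F,\ b\in\D).
\end{equation}

\section{The Hilbert Space of an Operator-valued Kernel}
\label{sec:rkhs}

\begin{theo}[Existence of the function-valued RKHS]\label{th:main}
A kernel $K:\X\times\X\to\LY$ is nonnegative if and only if some Hilbert space $\F\subset\Y^\X$ has $K$ as its reproducing kernel.
\end{theo}

Theorem~2 of \citet{Kadri} is the case where $\X$ is a separable Hilbert space, $\Y=L^2(\Omega)$ and $K$ is Mercer. To see where the proof comes from, suppose that $\F$ exists. Then $2[F,a]-[Ka,a]=\|F\|_\F^2-\|F-Ka\|_\F^2$, so the supremum of the left side over $a$ ought to be $\|F\|_\F^2$. The left side makes sense without $\F$, and we take its supremum as the definition.

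\medskip
\pf \textit{Necessity}. By \eqref{eq:rep}, $[Ka,b]=\langle Ka,Kb\rangle_\F$, which gives \eqref{eq:pos}.

\smallskip\noindent
\textit{Sufficiency}. For $F\in\Y^\X$ and $a\in\D$, put
\[
Q(F,a)=2[F,a]-[Ka,a],\qquad N(F)=\sup_{a\in\D}Q(F,a),\qquad \F=\{F:N(F)<\infty\}.
\]
The choice $a=0$ shows that $N\ge0$, and \eqref{eq:pos} gives $N(0)=0$.

\smallskip\noindent
\textit{Step 1: the inner product}. Let $s,t>0$ with $s+t=1$. For $F,G\in\Y^\X$ and $a,b\in\D$,
\[
sQ(F,a)+tQ(G,b)=Q(sF+tG,\,sa+tb)+st\,Q(F-G,\,a-b),
\]
because the mixed terms on the right cancel, while $s^2+st=s$ and $t^2+st=t$. The map $(a,b)\mapsto(sa+tb,a-b)$ is a bijection of $\D^2$, with inverse $(c,d)\mapsto(c+td,c-sd)$. Taking suprema therefore gives, in $[0,\infty]$,
\begin{equation}\label{eq:convex}
sN(F)+tN(G)=N(sF+tG)+st\,N(F-G).
\end{equation}
Thus $\F$ is a convex additive subgroup of $\Y^\X$, hence a vector space. On it define
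\[
\langle F,H\rangle_\F=\tfrac12\bigl(N(F)+N(H)-N(F-H)\bigr).
\]
As $N$ is even (replace $a$ by $-a$), this is symmetric, with $\langle F,F\rangle_\F=N(F)$ and $\langle0,H\rangle_\F=0$. Subtract from \eqref{eq:convex} the same identity for $F-H$ and $G-H$. The last term cancels, leaving
\[
\langle sF+tG,H\rangle_\F=s\langle F,H\rangle_\F+t\langle G,H\rangle_\F .
\]
So $\langle\cdot,H\rangle_\F$ is affine and vanishes at $0$, that is, it is linear.\footnote{In detail, $G=0$ gives homogeneity for scalars in $(0,1)$, and $s=t=\frac12$ then gives additivity. Every real number is an integer plus a number in $[0,1)$. The last remark also shows that a convex subgroup is a vector space.}

\smallskip\noindent
\textit{Step 2: the reproducing property}. The symmetry in \eqref{eq:pos} gives $Q(F,a+b)=Q(F,b)+Q(F-Kb,a)$. Taking the supremum over $a$, we get
\begin{equation}\label{eq:shift}
N(F)=Q(F,b)+N(F-Kb).
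\end{equation}
For $F=Kb$ this reads $N(Kb)=[Kb,b]$, so $Kb\in\F$. For any $F\in\F$ it then gives
\[
\langle F,Kb\rangle_\F=\tfrac12\bigl(Q(F,b)+[Kb,b]\bigr)=[F,b].
\]

\smallskip\noindent
\textit{Step 3: definiteness and completeness}. Let $w\in\X$, and let $\gamma>0$ satisfy $\gamma\ge\|K(w,w)\|$. The choice $a=\delta_wF(w)/\gamma$ gives $Q(F,a)\ge(2/\gamma-1/\gamma)\|F(w)\|_\Y^2$, so
\begin{equation}\label{eq:eval}
\|F(w)\|_\Y^2\le\gamma\,N(F).
\end{equation}
Hence $N(F)=0$ only for $F=0$, and every Cauchy sequence $(F_n)$ in $\F$ has a pointwise limit $F\in\Y^\X$. Given $\varepsilon>0$, choose $n_0$ with $N(F_m-F_n)\le\varepsilon$ for $m,n\ge n_0$. Each $a\in\D$ has finite support, so
\[
Q(F-F_n,a)=\lim_{m\to\infty}Q(F_m-F_n,a)\le\varepsilon\qquad(n\ge n_0).
\]
Thus $N(F-F_n)\le\varepsilon$ for $n\ge n_0$, which shows that $F\in\F$ and $F_n\to F$ in $\F$.
\eop

Kadri et al.\ call their theorem a bijection, and they work with separable spaces of continuous functions. The space just constructed has these properties too. Of the Mercer condition we need only that $w\mapsto\|K(w,w)\|$ is locally bounded and that each map $K(w,\cdot)u$ is continuous.

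\begin{cor}[Bijection and regularity]\label{cor:mercer}
A nonnegative kernel has exactly one RKHS, and a Hilbert space has at most one reproducing kernel. If $\X$ is a topological space and the nonnegative kernel $K$ is Mercer, then every $F\in\F$ is continuous. If in addition $\X$ and $\Y$ are separable, so is $\F$.
\end{cor}
\pf See Appendix~\ref{app:mercer}.\eop

The next example shows how the supremum does the work of the quotient and of the completion.

\begin{example}[A degenerate kernel with compact values]\normalfont
Let $K(w,z)=T$ for all $w,z$, where $T\phi_k=\tau_k\phi_k$ for an orthonormal basis $(\phi_k)_{k\ge1}$ of $\Y$ and $0<\tau_k\to0$. If $v=F(w)-F(z)\ne0$, then $a=\delta_wv-\delta_zv$ satisfies $Ka=0$, and $Q(F,ra)=2r\|v\|_\Y^2$ is unbounded in $r$. The null vectors of the kernel form thus exclude every nonconstant $F$. For the constant map $F\equiv y$, maximizing in each coordinate gives
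\[
N(F)=\sup_{u\in\Y}\bigl(2\langle y,u\rangle_\Y-\langle Tu,u\rangle_\Y\bigr)=\sum_k\frac{\langle y,\phi_k\rangle_\Y^2}{\tau_k}.
\]
So $\F$ consists of the constants in the range of $T^{1/2}$, although the kernel sections give only those in the range of $T$.
\end{example}

\section{Learning Function-valued Functions}
\label{sec:learning}

For completeness we derive the two learning results of \citet[Theorems~9 and~7]{Kadri}. The arguments are standard: see \citet{Micchelli} for the first, and \citet{Bousquet} and \citet[Chapter~13]{Shalev} for the second. Fix a nonnegative kernel $K$, data $(x_i,y_i)_{i=1}^n$ in $\X\times\Y$, and $\lambda>0$.

\subsection{Regularized Least Squares}

For $\mathbf{u}\in\Y^n$ put $F_{\mathbf{u}}=\sum_iK(x_i,\cdot)u_i$ and $\mathbf{K}\mathbf{u}=(F_{\mathbf{u}}(x_j))_{j=1}^n$. The operator $\mathbf{K}$ on $\Y^n$ is bounded, self-adjoint and positive, so $\mathbf{K}+\lambda I$ is invertible.

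\begin{cor}[Representer theorem]
The functional $J(F)=\sum_i\|y_i-F(x_i)\|_\Y^2+\lambda\|F\|_\F^2$ has a unique minimizer on $\F$, namely $F_{\mathbf{u}}$ with $\mathbf{u}=(\mathbf{K}+\lambda I)^{-1}(y_1,\dots,y_n)$.
\end{cor}
\pf We have $y_i-F_{\mathbf{u}}(x_i)=\lambda u_i$, and $\langle G,F_{\mathbf{u}}\rangle_\F=\sum_i\langle G(x_i),u_i\rangle_\Y$ for $G\in\F$. The terms linear in $G$ therefore cancel, and $J(F_{\mathbf{u}}+G)=J(F_{\mathbf{u}})+\sum_i\|G(x_i)\|_\Y^2+\lambda\|G\|_\F^2$.\eop

\subsection{Stability Analysis}

\begin{cor}[Uniform stability]
Suppose that $\|K(x,x)\|\le\kappa^2$ for all $x$, with $\kappa>0$, and that the loss $\ell(\cdot,y):\Y\to\mathbb{R}$ is convex and $\sigma$-Lipschitz for all $y$. Let $F$ minimize $R(H)=\frac1n\sum_j\ell(H(x_j),y_j)+\lambda\|H\|_\F^2$ on $\F$, and let $G$ minimize $R'(H)=R(H)-\frac1n\ell(H(x_i),y_i)$. Then, for all $x$ and $y$,
\[
|\ell(F(x),y)-\ell(G(x),y)|\le\frac{\sigma^2\kappa^2}{2\lambda n}.
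\]
\end{cor}
\pf Put $d=\|F-G\|_\F$. By \eqref{eq:eval}, the left side is at most $\sigma\kappa d$. Convexity of the loss and \eqref{eq:convex} give $R(F)\le R(sF+tG)\le sR(F)+tR(G)-\lambda st\,d^2$. Subtract $R(F)$, divide by $t$ and let $t\to0$ to get $\lambda d^2\le R(G)-R(F)$. In the same way $\lambda d^2\le R'(F)-R'(G)$. In the sum of these inequalities only the $i$th loss term survives, so $2\lambda d^2\le\sigma\kappa d/n$. Hence $d\le\sigma\kappa/(2\lambda n)$.\eop

\section{Conclusion}

The RKHS of a nonnegative operator-valued kernel can be defined as the set where the conjugate of the kernel form is finite. Its inner product and its reproducing property then follow from the identities \eqref{eq:convex} and \eqref{eq:shift}, each obtained by a change of variables, and its completeness follows from that of $\Y$. The proof is the same for scalar, vector and functional responses.

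\appendix
\section{Proof of Corollary~\ref{cor:mercer}}
\label{app:mercer}

Let $\F$ be the space of Theorem~\ref{th:main}. For $F\in\F$, identity \eqref{eq:shift} gives
\[
\inf_b N(F-Kb)=N(F)-\sup_bQ(F,b)=0,
\]
so $K\D$ is dense in $\F$.

\smallskip\noindent
\textit{Uniqueness of the space}. Let $\HH$ be any Hilbert space with reproducing kernel $K$. An element orthogonal to $K\D$ vanishes by \eqref{eq:rep}, so $K\D$ is dense in $\HH$. For $F\in\HH$ we have $Q(F,a)=\|F\|_\HH^2-\|F-Ka\|_\HH^2$, and hence $N(F)=\|F\|_\HH^2$. Thus $\HH$ is isometrically contained in $\F$. It is complete and contains $K\D$, so it equals $\F$.

\smallskip\noindent
\textit{Uniqueness of the kernel}. If $K$ and $K'$ both reproduce a space, then $Kb-K'b$ belongs to that space and is orthogonal to it by \eqref{eq:rep}. So $Kb=K'b$ for all $b\in\D$, and $K=K'$.

\smallskip\noindent
\textit{Regularity}. For continuity we argue as in \citet[Proposition~2]{Carmeli10}. If $K$ is Mercer, the constant $\gamma$ in \eqref{eq:eval} can be fixed on a neighborhood of any point. Each $F\in\F$ is then a locally uniform limit of continuous maps $Kb$, and so is continuous. Finally, let $\X_0\subset\X$ and $\Y_0\subset\Y$ be countable dense sets. If $F$ is orthogonal to $K(w,\cdot)u$ for all $w\in\X_0$ and $u\in\Y_0$, then $F$ vanishes on $\X_0$, and by continuity everywhere. These countably many sections therefore span a dense subspace of $\F$.\eop

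\end{document}
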